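# Ask Twice, Not Thrice: The Deterministic Distortion of Resource Allocation with Large Capacities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of $m$ items to agents with additive, unnormalized values, where each agent may receive at most $k$ items. A deterministic mechanism sees the agents' rankings and may ask each agent for a constant number $\lambda$ of values. For matching ($k=1$), the optimal distortion is $\Theta(m^{1/\lambda})$, and the two-query bound is known to extend to constant $k$. We determine how far these guarantees extend when $k$ grows. Two adaptive queries give distortion $\Theta(\sqrt m)$ for every $k$. For $\lambda\ge3$, distortion $O(m^{1/\lambda})$ is achievable if and only if $k=O(m^{2/\lambda})$. For $2\le\lambda\le5$ and every $k\le m$, the optimal distortion is $\Theta(m^{1/\lambda}+\min\{\sqrt k,m^{1/(\lambda-1)}\})$. In particular, without capacities, *a third query gives no asymptotic improvement over two*. For large constant $\lambda$, again without capacities, the optimal distortion is $m^{1/(\lambda-\Theta(\sqrt{\lambda\log\lambda}))}$.

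## 1 Introduction

The *distortion* of a mechanism measures the social welfare it loses by knowing how agents rank their options but not how much they value them [Procaccia and Rosenschein, 2006]. Amanatidis et al. [2021] proposed reducing this loss by asking each agent a few *value queries*.

For One-Sided Matching with $m$ agents and $m$ items, the deterministic tradeoff is now understood. With a constant number $\lambda$ of queries per agent, the distortion is $\Omega(m^{1/\lambda})$ [Amanatidis et al., 2022a]. This bound was matched for $\lambda=2$ by Amanatidis et al. [2022b], and for every constant $\lambda$ by Ebadian and Shah [2025].

The two-query mechanism of Amanatidis et al. [2022b] also handles problems whose solutions have bounded degree. A basic one is *$k$-Constrained Resource Allocation*, in which every agent may receive up to $k$ items. They treat $k$ as a constant, and their analysis gives $O(k^2\sqrt m)$ when there are as many agents as items. They ask whether, for the problems they consider, $\lambda\ge3$ queries can achieve the exponent $1/\lambda$, and they suspect that adaptive queries are needed.

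A constant $k$ excludes the simplest allocation problem of all, in which there are no capacities and each item should go to whoever values it most. This leads to our question:

> *For which capacities can resource allocation be solved with the same distortion as matching, and what happens beyond them?*

### 1.1 Results and Technical Overview

All our results concern deterministic mechanisms, additive unnormalized values, and a constant number $\lambda$ of queries per agent.

For $\lambda\ge2$ and $k\le\min\{m,m^{4/(\lambda-1)}\}$, we show that the optimal distortion is
$$\Theta\Big(m^{1/\lambda}+\min\big\{\sqrt k,\ m^{1/(\lambda-1)}\big\}\Big).$$
The lower bound holds for every $k\le m$, and for $\lambda\le5$ so does the upper bound.

Thus, with two queries, the dependence on $k$ can be removed entirely. With more queries it cannot: the matching bound survives exactly up to $k=\Theta(m^{2/\lambda})$. The two extreme capacities compare as follows.

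| Queries per agent | 2 | 3 | 4 | 5 | large constant $\lambda$ |
|---|---|---|---|---|---|
| $k=1$ (known) | $m^{1/2}$ | $m^{1/3}$ | $m^{1/4}$ | $m^{1/5}$ | $m^{1/\lambda}$ |
| $k=m$ (this paper) | $m^{1/2}$ | $m^{1/2}$ | $m^{1/3}$ | $m^{1/4}$ | $m^{1/(\lambda-\Theta(\sqrt{\lambda\log\lambda}))}$ |

Adaptivity is necessary already for two queries. If $k\ge\sqrt m$ and the queries depend only on the rankings, as in Amanatidis et al. [2022b], the distortion is $\Omega((mk)^{1/3})$. Without capacities, this is $\Omega(m^{2/3})$.

**Techniques.** In matching, an agent who reports a high value for an item can be given that item, and the items she ranks lower no longer matter. With large capacities, a high answer creates a new question: how many more items does she value this highly?

Our main lower bound forces many agents to face this question at once, all about overlapping sets of items. We place the agents at the leaves of a tree and reduce the problem to a game against a single agent. Our main mechanism maintains item prices and shares the items whose values remain unresolved among the agents who might want them. For large $\lambda$, both bounds come down to finding the maximum of several numbers using threshold tests, which is the source of the term $\sqrt{\lambda\log\lambda}$.

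**Roadmap.** Section 2 defines the model. Section 3 presents the main mechanism, and Section 4 the lower bounds. Section 5 treats large $\lambda$, and Section 6 lists open problems.

### 1.2 Additional Related Work

Amanatidis et al. [2026] sharpened the matching bound to $2+(m-2)^{1/\lambda}$ and determined the optimal randomized distortion for matching. Since the best matching can be a factor $k$ worse than the best allocation, a direct application of their deterministic mechanism gives only $O(k\,m^{1/\lambda})$ here. The mechanisms of Amanatidis et al. [2022a] handle general resource allocation, but their binary searches need logarithmically many queries per agent. Filos-Ratsikas et al. [2026] study value queries for allocation with a fairness objective, and Caragiannis et al. [2026] study ordinal $b$-matching with random values.

We borrow several ideas:

- Geometric value thresholds appear in Amanatidis et al. [2021, 2022a, 2026].
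- Lower bounds with geometrically growing blocks of items appear in Amanatidis et al. [2022a].
- Our sharing step adapts the serial dictatorship with item copies of Amanatidis et al. [2022b], and rounds it by grouping consecutive items as in Shmoys and Tardos [1993].
- Reassigning an item to an agent who offers a much higher price is familiar from online allocation with free disposal [Feldman et al., 2009].

Gao et al. [1991] showed that finding the maximum of $N$ numbers from a universe $U$ takes $\Theta(N+\log|U|)$ unary tests. We need the coefficient of $N$ to be $1$, so we prove the bounds we use.

## 2 Preliminaries on Resource Allocation, Mechanisms, and Distortion

There are $n$ agents, $m\ge 2$ items, and a capacity $k\in\{1,\dots,m\}$. Agent $i$ has value $v_{ij}\ge0$ for item $j$, and value $v_i(S)=\sum_{j\in S}v_{ij}$ for a set $S$. An *allocation* $X$ consists of disjoint sets $X_i$ with $|X_i|\le k$. Its social welfare is $\mathrm{SW}(X)=\sum_i v_i(X_i)$, and $\mathrm{OPT}$ denotes the maximum welfare. The case $k=m$ is allocation without capacities.

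A *mechanism* receives a ranking $\succ_i$ from each agent, such that $j\succ_i j'$ implies $v_{ij}\ge v_{ij'}$. It learns at most $\lambda$ values of each agent through queries and then outputs an allocation. A query may depend on all earlier answers. If the queries depend only on the rankings, the mechanism is *non-adaptive*.

**Definition 1.** The *distortion* of a mechanism is the supremum, over instances with $m$ items and capacity $k$, of the ratio between $\mathrm{OPT}$ and the welfare of its output. We write $\Delta_\lambda(m,k)$ for the best distortion of a deterministic mechanism with $\lambda$ queries per agent.

Our upper bounds hold for any number of agents. Our lower bounds use at most $m$ agents, so they also hold for $n=m$ after adding agents whose values are all zero. Hidden constants may depend on $\lambda$, but not on $n$, $m$ or $k$.

## 3 A Mechanism for All Capacities

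### 3.1 Prices and Claims

Both of our mechanisms first query every agent about her favorite item. Let $V$ be the largest answer; we may assume that $V>0$. They then maintain a *price* $p_j$ for each item, initially $0$. We write
$$P=\sum_jp_j\qquad\text{and}\qquad W=V+P.$$

The agents take turns. At the end of her turn, an agent may make one *claim*. A claim consists of a price $y>0$ and at most $k$ items, each of which she values at least $y$ and each of which currently has price at most $y/2$. She becomes the owner of these items, replacing any earlier owners, and their prices rise to $y$.

Let $g_i$ be $y$ times the number of items that agent $i$ claims, with $g_i=0$ if she makes no claim. Her claim raises $P$ by at least $g_i/2$. Hence, at the end,
$$\sum_i g_i\le 2P. \tag{1}$$
Every price is at most $V$, and giving each item to its last owner is an allocation of welfare at least $P$.

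For a parameter $D>1$, call item $j$ *covered* for agent $i$ if
$$v_{ij}\le D\,(2p_j+W/m).$$
Prices only rise, so covered items stay covered. In any allocation, the items that are covered for their recipients contribute at most
$$D(2P+W)\le3DW. \tag{2}$$

### 3.2 The Mechanism

Fix an integer $e$ with $0\le e\le\lambda-2$, and set
$$L=\lambda-e,\qquad D=\big\lceil\max\{m^{1/L},\,k^{1/(2e+2)}\}\big\rceil .$$
A *request* is a triple $(i,T,u)$, where agent $i$ is known to value every item of $T$ at most $u$. Requests with $T=\emptyset$ are discarded. Prices and $W$ remain fixed during a turn, until its last step.

---

**Mechanism 1: Price-and-Share**

Query every agent about her favorite item. Then, for each agent $i$ in turn:

1. Set $u=W$ and $g=0$. Let $R$ be the list of all items, ordered by $\succ_i$.
2. While $u>DW/m$:
   - (a) Delete from $R$ all items with price greater than $u/(2D)$. Set $r=\lfloor D^2g/u\rfloor$.
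   - (b) If $r\ge\min\{k,|R|\}$, file the request $(i,R,u)$ and leave the loop.
   - (c) Let $T$ be the first $r$ items of $R$, and $j$ the next one. File the request $(i,T,u)$, delete $T$ from $R$, and query $y=v_{ij}$.
   - (d) If $y>u/D$ (a *success*), record the claim of $T\cup\{j\}$ at price $y$, and set $g=(r+1)y$ and $u=y$. Otherwise (a *failure*), set $u=u/D$.
3. Carry out the last recorded claim, if there is one.

After all turns, allocate the items as described in Section 3.3.

---

Recorded claims are valid. They contain $r+1\le k$ items, each of value at least $y$ and of price at most $u/(2D)<y/2$.

**Lemma 1.** *Each agent $i$ answers at most $\lambda$ queries and files at most $\lambda$ requests. Every item is covered for her or belongs to one of her requests. Each of her requests $(i,T,u)$ satisfies*
$$u\le g_i\qquad\text{and}\qquad \min\{k,|T|\}\cdot u\le D^2g_i .$$

*Proof.* Throughout her turn, she values every item of $R$ at most $u$. This holds initially because $W\ge V$. After step (c), all items of $R$ have value at most $y$, and step (d) leaves $u\ge y$. It follows that the items deleted in step (a) are covered, as are the items remaining if the loop ends with $u\le DW/m$. All other items belong to requests.

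The quantity $u$ never increases. The first success has $r=0$ and sets $g/u=1$. Each later success sets $g/u$ to $r+1$, which exceeds $D^2$ times its previous value. Failures do not decrease $g/u$. Moreover, $g$ never decreases, since at a success
$$(r+1)y>(D^2g/u)(u/D)\ge g.$$

After $e+1$ successes we have $D^2g/u\ge D^{2e+2}\ge k$, so no further query is made. After $L-1$ failures we have $u\le W/D^{L-1}\le DW/m$, so the loop ends. Thus the last query is preceded by at most $e$ successes and $L-2$ failures. The loop therefore makes at most $L+e-1=\lambda-1$ queries and has at most $\lambda$ iterations.

Finally, a nonempty request has $r\ge\min\{k,|T|\}\ge1$, so it is filed after a success. At that time, $u\le g\le g_i$ and $ru\le D^2g\le D^2g_i$. ∎

### 3.3 Sharing the Requested Items

The rest of the mechanism makes no queries.

Create $D$ copies of each item, and serve the requests in non-increasing order of $u$. A request $(i,T,u)$ takes one copy of each of the $k$ items that $i$ ranks highest among the items of $T$ with a copy left. If there are fewer than $k$ such items, it takes them all. Call the resulting set its *share* $S$.

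Next, form two kinds of *groups*:

- Order each share by its agent's ranking and cut it into consecutive groups of $2D$ items, ignoring an incomplete last group.
- Order the items of positive price by non-increasing price and cut them into consecutive pairs, ignoring an unpaired last item.

Spread one unit of weight evenly over each group. Every item receives weight at most $D/(2D)+1/2=1$. Hence any $h$ groups together contain at least $h$ items, and by Hall's theorem the groups have distinct representatives.

Offer the representative of a share's group to that share's agent, and the representative of a pair to its owner. Then take an agent and an item attaining the value $V$, and offer that item to that agent, withdrawing any other offer of it. This last change cannot lower the total value of the offers, which we denote by $Z$.

Finally, each agent keeps her $k$ favorite offered items, or all of them if she has fewer.

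**Theorem 1.** *For constants $\lambda\ge2$ and $0\le e\le\lambda-2$, and every $k\le m$, Price-and-Share runs in polynomial time, makes at most $\lambda$ queries per agent, and has distortion*
$$O\big(m^{1/(\lambda-e)}+k^{1/(2e+2)}\big).$$

*Proof.* The query bound is in Lemma 1, and the representatives can be found by bipartite matching. An agent is offered at most $k+\lambda k+1\le(\lambda+2)k$ items, so the output has welfare at least $Z/(\lambda+2)$. It suffices to show that $\mathrm{OPT}=O(DZ)$.

The representative of a pair is worth at least the smaller price in the pair. Since the largest price is at most $V$, we get $Z\ge(P-V)/2$. We also have $Z\ge V$, so
$$W\le4Z. \tag{3}$$

In a share, the first $2D$ items are worth at most $2Du$ in total. Each later group, including an incomplete one, is worth at most $2D$ times the representative of the preceding group. Summing over all requests and using Lemma 1 and (1),
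$$\sum_{\text{requests}}v_i(S)\le2D\sum_{\text{requests}}u+2DZ\le4\lambda DP+2DZ. \tag{4}$$

Now let $X$ be an optimal allocation. Its covered items are bounded by (2). Every other item $j\in X_i$ lies in some request $(i,T,u)$, and there are two cases.

First, suppose that $j$ had a copy left when this request was served. There are at most $k$ such items in $X_i\cap T$, so together they are worth at most $v_i(S)$. All items of this kind are therefore bounded by (4).

Second, suppose that $j$ had no copy left. Its $D$ copies went to requests with bounds $u'\ge u\ge v_{ij}$, so $v_{ij}$ is at most the average of these $D$ bounds. Each item appears in $X$ at most once. By Lemma 1 and (1), items of this kind contribute at most
$$\frac1D\sum_{\text{requests}}|S|\,u\le\frac1D\cdot\lambda D^2\sum_ig_i\le2\lambda DP .$$

Adding the three contributions and applying (3),
$$\mathrm{OPT}\le(3+6\lambda)DW+2DZ\le(14+24\lambda)DZ. \qquad ∎$$

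## 4 Lower Bounds

### 4.1 A Single-Agent Game

**Definition 2.** In the *game of depth $M$*, there are *blocks* $t=0,\dots,M$. A questioner asks pairs $(t,a)$ with $0\le a\le t\le M$, and a responder answers *high* or *low*, subject to two rules:

- A high answer requires $a\ge2$.
- Within each block, every $a$ answered high is greater than every $a$ answered low.

At any time, the *level* is
$$q=\min\big(\{M+1\}\cup\{a-1:\ \text{some }(t,a)\text{ was answered high}\}\big).$$
Block $t$ is *closed* if some $(t,a)$ with $a\ge\min\{t,q-1\}$ was answered low, and *open* otherwise. A responder strategy *survives $\lambda$ questions* if some block is open after every sequence of at most $\lambda$ questions.

The next lemma turns such a strategy into a distortion bound.

**Lemma 2.** *Suppose that a strategy for the game of depth $M\ge1$ survives $\lambda$ questions and always keeps the level at least $M+1-b$, where $b\ge0$. Let $B=(M+1)^2$. For every integer $D\ge2$ with $m\ge4BD^M$ and $k\ge D^b$,*
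$$\Delta_\lambda(m,k)\ge\frac{D}{6B^2}.$$

*Proof.* Fix a mechanism that makes at most $\lambda$ queries per agent.

**The rankings.** Take a complete $D$-ary tree of depth $M$, with its root at depth $0$. Its nodes are the items, and those at depth $t$ form block $t$. Attach $4B$ leaves to each node at depth $M$. These leaves, at depth $M+1$, are the agents. There are at most $m$ items and at most $m$ agents. Any additional items are ranked last, have value $0$, and will be ignored.

Let $a(i,j)$ be the depth of the lowest common ancestor of agent $i$ and item $j$. Every agent ranks the blocks in the order $0,1,\dots,M$. Within a block, agent $i$ ranks the items by decreasing $a(i,j)$, breaking ties arbitrarily.

An item of block $t$ will have either the *high* value $D^{1-t}$ or the *low* value $D^{-t}$. Such values are consistent with the rankings whenever the high items form a prefix of each block.

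**The answers.** We run a separate copy of the strategy for each agent. A query to agent $i$ about an item $j$ of block $t$ is treated as the question $(t,a(i,j))$.

To limit the number of high answers, we let agents *mark* nodes. Initially, each agent marks her own leaf. We follow her strategy, except that when it prescribes a high answer lowering her level to $q$, we first inspect her ancestor at depth $q$:

- If that node is unmarked, she marks it and answers high.
- Otherwise, she answers low and *retires*.

A retired agent answers $(t,a)$ high exactly when she has already answered some $(t,a')$ high with $a'\le a$. Her level, as determined by her actual answers, never changes again.

Let $Y$ be the mechanism's output. Define a *baseline* profile in which item $j$ of block $t$ is high for agent $i$ exactly when she answered some $(t,a')$ high with $a'\le a(i,j)$. This profile agrees with the rankings and with all answers.

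**The baseline welfare is small.** Low values contribute at most $\sum_{t=0}^MD^tD^{-t}=M+1$ to any allocation.

An agent who gave a high answer has a final level $q\in\{1,\dots,M-1\}$. Her high items all lie in the subtree of her ancestor at depth $q+1$. In block $t$, they are therefore worth at most $D^{t-q-1}D^{1-t}=D^{-q}$.

At most $D^q$ agents have final level $q$, because they marked distinct nodes at depth $q$. The baseline welfare of $Y$ is thus at most
$$(M+1)+(M-1)(M+1)\le B. \tag{5}$$

**Many agents have an open block.** Call a marked node *topmost* if none of its proper ancestors is marked. Every leaf is marked, so the subtrees of the topmost nodes partition the leaves.

Consider a topmost node at depth $q$ and the agent who marked it. Her final level is $q$, since otherwise she would have marked a proper ancestor of the node. She did not retire, since retirement requires a marked ancestor at a depth smaller than her final level. Her answers therefore followed the strategy, and she has an open block $t$. Label the node $(q,t)$.

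There are at most $B$ labels. Hence, for some label $(q,t)$, at least a $1/B$ fraction of all nodes at depth $q$ carry that label. Call the agents who marked these nodes *selected*.

Let $a=\min\{t,q-1\}$, and let $K$ be the number of depth-$q$ descendants of a node at depth $a$. Call a node at depth $a$ *crowded* if its subtree contains at least $K/(2B)$ selected agents. By averaging, at least $D^a/(2B)$ nodes are crowded.

**Raising the optimum.** For each crowded node $x$, let $S_x$ be the set of items of block $t$ in its subtree. These sets are disjoint. Since $t-a\le M+1-q\le b$, we have $|S_x|=D^{t-a}\le k$.

Among the selected agents below $x$, let $i_x$ be one who receives the fewest items of $S_x$ in $Y$. She receives at most $2B|S_x|/D$ of them:

- If $q\le M$, this follows from $K\ge D$.
- If $q=M+1$, then $|S_x|=1$ and $K\ge4B$. There are at least two selected agents below $x$, so $i_x$ receives none.

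For every crowded $x$, make all items of $S_x$ high for $i_x$. These are exactly the items $j$ of block $t$ with $a(i_x,j)\ge a$. They form a prefix of that block in her ranking, and none was answered low, because the block is open for her. The new profile thus agrees with the rankings and all answers, and the mechanism still outputs $Y$.

By (5), its welfare is now at most
$$B+\frac{2B}{D}\sum_x|S_x|\,D^{1-t}\le3B .$$
Giving each $S_x$ to $i_x$ is feasible and has welfare at least
$$\frac{D^a}{2B}\cdot D^{t-a}\cdot D^{1-t}=\frac D{2B}.$$
The lemma follows. ∎

### 4.2 Tight Bounds

**Theorem 2.** *For every constant $\lambda\ge2$ and every $k\le m$,*
$$\Delta_\lambda(m,k)=\Omega\big(m^{1/\lambda}+\min\{\sqrt k,\,m^{1/(\lambda-1)}\}\big).$$

*Proof.* We apply Lemma 2 twice, each time with the largest admissible $D$. If no $D\ge2$ is admissible, the corresponding bound is a constant and holds trivially.

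First, take $M=\lambda$ and always answer low. Closing all blocks takes $M+1$ questions, so this strategy survives $\lambda$ questions, with $b=0$. This gives $\Omega(m^{1/\lambda})$, which proves the theorem for $\lambda=2$.

For $\lambda\ge3$, take $M=\lambda-1\ge2$. Answer $(M,M)$ high and everything else low. The level is always at least $M-1$, so $b=2$.

To close all $M+1$ blocks with $M+1$ questions, the questioner must receive only low answers. But then $(M,M)$ was never asked and the level is $M+1$, so block $M$ is open. The strategy therefore survives $M+1=\lambda$ questions. This gives $\Omega(\min\{\sqrt k,m^{1/(\lambda-1)}\})$. ∎

**Corollary 3.** *Let $\lambda\ge2$ be a constant.*

1. *If $k\le\min\{m,m^{4/(\lambda-1)}\}$, and in particular for every $k\le m$ when $\lambda\le5$,*
$$\Delta_\lambda(m,k)=\Theta\big(m^{1/\lambda}+\min\{\sqrt k,\,m^{1/(\lambda-1)}\}\big).$$
2. *For $k=k(m)\le m$, we have $\Delta_\lambda(m,k)=O(m^{1/\lambda})$ if and only if $k=O(m^{2/\lambda})$.*
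3. *Both $\Delta_2(m,m)$ and $\Delta_3(m,m)$ are $\Theta(\sqrt m)$.*

*Proof.* Theorem 1 with $e=0$ gives $O(m^{1/\lambda}+\sqrt k)$ for every $k$. For $\lambda\ge3$ and $k\le m^{4/(\lambda-1)}$, the choice $e=1$ gives $O(m^{1/(\lambda-1)})$. Combine these bounds with Theorem 2. ∎

### 4.3 Adaptivity Is Necessary

**Theorem 4.** *For $\sqrt m\le k\le m$, every deterministic non-adaptive two-query mechanism has distortion $\Omega((mk)^{1/3})$.*

*Proof.* Assume that $m$ is large, and set
$$G=\lfloor(mk)^{1/3}\rfloor,\qquad s=\lfloor m/G\rfloor,\qquad \kappa=\min\{k,m-G-1\}.$$
Then $G\le k$ and $\kappa\ge k/2$, and both $G$ and $s$ tend to infinity with $m$.

There are $G$ teams of $s$ agents. Every agent ranks a common item $o$ first, an item specific to her team second, and a common list of $\kappa$ other items next. The remaining items follow in any order. The queries are now fixed. Below, all unspecified values are $0$.

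If two agents are not asked about $o$, answer every query with $0$. One of them does not receive $o$, and giving her value $1$ for it makes the distortion unbounded. We may thus assume that at most one agent is not asked about $o$.

Suppose that at least $G/2$ teams contain two agents who are not asked about their team's item. Let everyone value $o$ at $1$, and answer all other queries with $0$. In each such team, one of the two agents does not receive the team's item; give her value $1$ for it. The mechanism obtains at most $1$, whereas $\mathrm{OPT}\ge G/2$.

Otherwise, more than $G/2$ teams contain at least $s-2$ agents who are asked exactly about their first two items. Choose $h=\lceil G/(s-2)\rceil\le G/2$ of these teams. Let all such agents in the chosen teams value their first two items at $1$.

There are at least $G$ of these agents, so one of them receives at most $\kappa/G$ items from the common list. Let her value the entire list at $1$, which contradicts no answer. Then $\mathrm{OPT}\ge\kappa$, while the mechanism obtains at most
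$$1+h+\kappa/G=O(1+G^2/m+k/G)=O(k/G).$$
In both cases the distortion is $\Omega(G)$. ∎

## 5 Many Queries without Capacities

Theorem 2 shows that removing the capacities costs at least one query, compared with matching. We now determine the order of this cost as $\lambda$ grows.

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for every sufficiently large constant $\lambda$,*
$$\Delta_\lambda(m,m)=\Omega\big(m^{1/(\lambda-c\sqrt{\lambda\log\lambda})}\big)\qquad\text{and}\qquad\Delta_\lambda(m,m)=O\big(m^{1/(\lambda-C\sqrt{\lambda\log\lambda})}\big).$$
*The upper bound holds for every capacity $k\le m$.*

### 5.1 The Lower Bound

**Lemma 3.** *For large $M$, some strategy for the game of depth $M$ survives $M+w$ questions, where $w=\Theta(\sqrt{M\log M})$.*

*Proof.* Set
$$d=\Big\lfloor\tfrac14\log_2M\Big\rfloor,\qquad\rho=\Big\lfloor\sqrt{M/(8d)}\Big\rfloor,\qquad w=\rho d,\qquad A=1+w2^d .$$
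For large $M$, we have $A\le M/2$. Partition $\{2,\dots,A\}$ into $w$ intervals of length $2^d$. Put them on a stack, with larger numbers nearer the top. Each interval has a counter, initially $0$.

**The strategy.** Questions about blocks $t\le A$ are answered low. A question whose answer is forced by an earlier answer in its block receives that answer. For any other question $(t,a)$, let $I$ be the interval on top of the stack.

- If $a\ge\min I$, answer high and pop $I$.
- If $a<\min I$, answer low and increase the counter of $I$. When the counter reaches $\rho$ and $|I|>2$, replace $I$ by its two halves, with the upper half on top and both counters equal to $0$.

The strategy *freezes* after $w$ pops, or when the counter of an interval of length $2$ reaches $\rho$. From then on, it answers every unforced question low.

The stack is nonempty until the strategy freezes, and both rules of the game are respected. Moreover, every $a$ answered high exceeds all numbers still on the stack.

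**Before freezing.** The stack holds at most $w-1+d$ intervals, so the number of splits is at most the number of pops plus $d-1$. Hence at most $2w+d\le3w$ intervals have been on top, and the counters have recorded at most
$$3\rho w=3\rho^2d\le3M/8$$
low answers.

The first low answer in any block $t>A$ is unforced, and is therefore recorded. There are at least $M/2$ such blocks, so one of them has no low answer and is open.

**After freezing.** Closing all blocks requires $M+1$ low answers, each of which closes its block. We exhibit $w$ answers that close no block. If the strategy froze after $w$ pops, take the corresponding high answers.

Otherwise, it froze at an interval $I=\{x,x+1\}$. This interval and the $d-1$ intervals from which it was split each recorded $\rho$ low answers. All $w$ of these answers have $a<x$ and $t>A\ge x$. Every high answer, including any later forced one, has $a>x+1$, so the level remains at least $x+1$. These $w$ low answers therefore satisfy $a<\min\{t,q-1\}$ and never close a block.

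In either case, closing all blocks takes at least $M+1+w$ questions. ∎

For a sufficiently small $c>0$ and large $\lambda$, the choice $M=\lambda-\lceil c\sqrt{\lambda\log\lambda}\rceil$ satisfies $M+w\ge\lambda$. The level is always at least $1$, so Lemma 2 applies with $b=M$ and $k=m$. It gives $\Delta_\lambda(m,m)=\Omega(m^{1/M})$, which proves the lower bound of Theorem 5.

### 5.2 The Upper Bound

We first give a search procedure that mirrors the strategy above.

**Lemma 4.** *Let $\eta_1,\dots,\eta_N\in\{0,\dots,2^d-1\}$ be unknown. Their maximum, and an index attaining it, can be found with $N+O(\sqrt{Nd}+d^2)$ tests of the form "is $\eta_t\ge h$?".*

*Proof.* We describe a *pass* with a positive integer parameter $\rho$. It maintains a lower bound $\ell$ on the maximum, initially $0$. It also keeps an initially empty bin for every dyadic interval of $\{0,\dots,2^d-1\}$.

While some index $t$ is in no bin, let $I$ be the largest dyadic interval containing $\ell$ that either is a singleton or has fewer than $\rho$ indices in its bin. Test whether $\eta_t\ge\max I+1$. If so, set $\ell=\max I+1$. If not, put $t$ in the bin of $I$.

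There are $N$ negative tests. Each interval has at most one positive test, because $\ell$ then leaves it forever. Such an interval is not the whole range, and its parent has $\rho$ indices in its bin. There are at most $N/\rho$ such parents, so there are at most $2N/\rho$ positive tests.

At the end, an index in the bin of $I$ satisfies $\eta_t\le\max I$. Also, $\min I\le\ell$. Thus $\eta_t$ can exceed $\ell$ only if $I$ is one of the $d$ non-singleton intervals containing $\ell$. At most $\rho d$ indices remain candidates for exceeding $\ell$.

Run one pass with $\rho=\lceil\sqrt{N/d}\rceil$. Run a fresh pass with parameter $1$ on the remaining candidates, using at most $3\rho d$ tests and leaving at most $d$ candidates. Determine their values by binary search.

The largest of these values and the two final lower bounds is the maximum. If it is positive, the test that established it identifies an index attaining it. The total number of tests is at most $N+2N/\rho+3\rho d+d^2$. ∎

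We now use the prices and claims of Section 3.1. Fix $L\ge2$, and set $D=m^{1/L}$ and $\gamma=m^{1/L^2}$.

**An agent's turn.** At the start of agent $i$'s turn, let $\theta_t=W/D^t$. For $t=1,\dots,L-1$, let $C_t$ be the list of items with price at most $\theta_t/2$, ordered by $\succ_i$. Define the unknown quantities
$$N_t=\min\big\{k,\ |\{j\in C_t:v_{ij}>\theta_t\}|\big\},\qquad z_t=N_t\theta_t .$$
Each $z_t$ is either $0$ or lies in $[W/m,mW]$.

For $h\ge1$, let $\tau_h=\gamma^{h-1}W/m$. Let $\eta_t$ be the largest $h$ with $z_t\ge\tau_h$, or $0$ if $z_t=0$. Then $\eta_t\le2L^2+1$.

The inequality $\eta_t\ge h$ holds exactly when $N_t\ge r$, where $r=\lceil\tau_h/\theta_t\rceil$. It is false if $r>\min\{k,|C_t|\}$. Otherwise, one query about the $r$-th item of $C_t$ decides it. By Lemma 4, we can therefore find $h=\max_t\eta_t$, and an index $t$ attaining it, with $L+O(\sqrt{L\log L})$ queries.

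If $h\ge1$, the agent claims the first $\lceil\tau_h/\theta_t\rceil$ items of $C_t$ at price $\theta_t$. This claim is valid and has $g_i\ge\tau_h$. If $h=0$, she makes no claim. In both cases,
$$z_{t'}\le\gamma g_i\qquad\text{for all }t'. \tag{6}$$

**The output.** If $P\ge V$ at the end, give every item to its last owner. Otherwise, allocate one item to an agent who values it at $V$. The welfare is at least $W/2$.

**The distortion.** Consider an item $j$ that is not covered for agent $i$. At the start of her turn, $v_{ij}>DW/m=\theta_{L-1}$ and $v_{ij}\le\theta_0$. Hence $\theta_t<v_{ij}\le\theta_{t-1}$ for some $t\in\{1,\dots,L-1\}$. Also, $p_j<v_{ij}/(2D)\le\theta_t/2$, so $j\in C_t$.

By (6), the uncovered items in any bundle of size at most $k$ are therefore worth at most
$$\sum_tN_t\theta_{t-1}=D\sum_tz_t\le LD\gamma\,g_i$$
to her. Together with (1) and (2), this gives $\mathrm{OPT}\le(3+2L\gamma)DW$ for the final value of $W$.

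Since $1/L+1/L^2\le1/(L-1)$, the distortion is $O(L\,m^{1/(L-1)})$. Choose $L=\lambda-\lceil C'\sqrt{\lambda\log\lambda}\rceil$ for a sufficiently large absolute constant $C'$. Each agent then answers at most $\lambda$ queries, including the initial one. This completes the proof of Theorem 5. ∎

## 6 Conclusion and Open Problems

For deterministic resource allocation, the two-query guarantee of $O(\sqrt m)$ extends to all capacities, provided that the queries are adaptive. For any constant $\lambda\ge3$, the guarantee of $O(m^{1/\lambda})$ extends only up to capacity $\Theta(m^{2/\lambda})$.

We have not determined the exact exponent when $\lambda\ge6$ and $k>m^{4/(\lambda-1)}$. It would be interesting to know whether the game of Definition 2 determines it for $k=m$. Our mechanisms also rely on each item having a single owner, so the dependence on $k$ for General Graph $k$-Matching and $k$-Clique Packing remains open. Finally, our lower bounds do not apply to randomized mechanisms, and we do not know whether large capacities affect their optimal distortion.
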